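\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{xspace}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Scheduling Opportunistic Links with\\Reconfiguration Delays in Two-Tiered Datacenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An optical link must be set up before it carries data, and one setup can serve
many packets. We study online scheduling in two-tiered reconfigurable
datacenters when a setup takes time $\delta$, at least as long as sending one
packet. Suppose that links joining the same two racks have equal delays. We give
a randomized algorithm whose expected total weighted latency is $O(1/\eps^2)$
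times the offline optimum, plus $O(\delta/\eps^6)$ per unit of packet weight, if
it transmits $2+\eps$ times faster and reconfigures $O(1/\eps)$ times faster than
the optimum. An additive term linear in $\delta$ is unavoidable. If the delays
between two racks occupy at most $\kappa$ dyadic ranges, speedup $O(\kappa)$ gives
ratio $O(\kappa)$ and additive term $O(\kappa^2\delta)$. We also show that
committing each packet to a link on arrival, which suffices without setups, now
fails. With $n$ transmitters in a rack, every such algorithm has ratio
$\Omega(\sqrt n/\log n)$ unless it reconfigures $\Omega(\log n)$ times faster
than the optimum.
\end{abstract}

\section{Introduction}

Reconfigurable datacenters create optical links between racks in response to
traffic. In architectures such as ProjecToR~\cite{projector}, a rack owns several
lasers and photodetectors, so two racks can be connected in several ways.
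Kulkarni, Schmid and Schmidt~\cite{kss} modelled this as a two-tiered scheduling
problem. Their algorithm commits each arriving packet to a laser--photodetector
link and transmits a stable matching in every step. With speedup $2+\eps$ it is
$O(1/\eps)$-competitive for weighted latency.

In that model the matching can change in every step at no cost. Real links take
time to set up. ProjecToR reports $12\,\mu$s, enough to send ten full-size
Ethernet packets at 10\,Gbps, and mechanical switches are far slower. A scheduler
that pays one setup per packet loses most of its capacity. It has to collect the
packets of a rack pair and send them together, and the right time to wait depends
on the congestion that the pair will meet later.

With two tiers, this need conflicts with load balancing. A dispatcher spreads the
packets of a rack pair over whichever links are free at the moment, and every
additional link costs another setup. We therefore ask two questions. Can the
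latency guarantee of~\cite{kss} survive a reconfiguration delay that is
arbitrarily long compared with the transmission of a packet? If so, can packets
still be dispatched on arrival?

\subsection{Our Contribution}

We answer the first question positively and the second negatively. Let $\delta$
be the reconfiguration delay of the online algorithm, assumed to be at least
every link delay, and let $W$ be the total packet weight. Let $\OPT_{s,\sigma}$ be
the offline optimum with $s$ times slower links and $\sigma$ times slower
reconfiguration.

Suppose that links joining the same two racks have equal delays. The wiring, the
delays of different rack pairs and the fixed links of a hybrid network may be
arbitrary. Our randomized algorithm then satisfies
\[
  \E[\ALG]\le O(\eps^{-2})\cdot\OPT_{2+\eps,\,O(1/\eps)}+O(\eps^{-6})\cdot\delta W
\]
against an oblivious adversary (Theorem~\ref{thm:uniform}). The link speedup is
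that of~\cite{kss}. Neither speedup, nor the ratio, depends on the size of the
network or on the number of packets that fit into a setup time. An additive term
$\Omega(\delta W)$ is necessary. To our knowledge, no such guarantee was known
even for a single-tier switch.

If the delays between two racks occupy at most $\kappa$ dyadic ranges, for
instance because there are $\kappa$ generations of hardware, the same algorithm
has ratio $O(\kappa)$ with speedups $O(\kappa)$ and additive term
$O(\kappa^2\delta W)$ (Theorem~\ref{thm:general}). We do not know whether the
dependence on $\kappa$ is necessary, and we have not optimized constants.

Our algorithm chooses the link of a packet only when the packet is sent. Choosing
it on arrival cannot work: with $n$ transmitters, every randomized
immediate-dispatch algorithm has ratio $\Omega(\sqrt n/\sigma)$ when
$\sigma\le(\log_2 n)/64$ (Theorem~\ref{thm:lower}). This holds for identical
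links, for every link speedup, and with the additive term allowed.

\subsection{Overview of the Algorithm and Techniques: Setups and Seats}

A packet needs a setup after its arrival, which it can share with other packets,
and a \emph{seat} on a link, which it cannot share. We let it buy the two
separately in a virtual market, possibly at different times and on different
links. The market outputs only fractional amounts of link time for each rack
pair. We round these into actual connections, each of which carries the heaviest
waiting packets of its pair, regardless of who paid for it.

The central step is to show that the separate purchases suffice
(Lemma~\ref{lem:backlog}). In any time interval, rounding loses the seats of only
a few connections. If a packet arrived and obtained its setup in that interval,
the connections created for the setup make up the loss. Hence the real backlog is
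bounded by the virtual one, apart from connections that are briefly postponed. The
argument applies to all weight thresholds at once.

The market uses known ideas. Prices that count only the weight ahead in a list,
and migration to the end of that list, come from \textsc{SelfishMigrate}
\cite{selfish}. Capped payments and the comparison of income with the cost of the
optimum's resources follow J\"ager, Lindermayr and Zondervan~\cite{jlz}.
Lemma~\ref{lem:income} is a greedy version of their income bound. Sampling points
of the cumulative fractional service is familiar from broadcast
scheduling~\cite{bckn}.

\subsection{Organization}

Section~\ref{sec:model} defines the model. Section~\ref{sec:algo} presents the
algorithm and Section~\ref{sec:analysis} its analysis. The lower bound is in
Section~\ref{sec:lower}. Section~\ref{sec:related} discusses related work, and
Section~\ref{sec:conclusion} lists open questions.

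\section{Model}
\label{sec:model}

As in~\cite{kss}, the network has sources, transmitters, receivers and
destinations. Each transmitter belongs to one source and each receiver to one
destination. We call transmitters and receivers \emph{ports}, and a source
together with a destination a \emph{pair}. An arbitrary set of \emph{links}
$e=(t,r)$ joins transmitters to receivers. A link serves the pair that owns its
ports and has a delay $d(e)>0$. A pair may also have a \emph{fixed link} of
unlimited capacity, which delivers a packet $\ell>0$ time units after receiving
it. The value $\ell$ depends on the pair, and $\ell=\infty$ if there is no fixed
link. The word link alone always means a reconfigurable link.

A \emph{session} on a link $e$ is a time interval in which $e$ holds both of its
ports. Sessions that share a port cannot overlap. The first $\delta$ time units of
a session are spent on reconfiguration. Afterwards the link may idle or send
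packets of its pair, one at a time and without interruption, each in time $d(e)$.
We assume throughout that $d(e)\le\delta$ for every link.

Packets have unit size and arrive online. Packet $p$ has a pair, an arrival time
$a_p\ge0$ and a weight $w_p>0$, and $W=\sum_p w_p$. Its latency is the time from
$a_p$ until it is completely delivered. The cost of a schedule is its total
weighted latency. We omit the delays between racks and their ports that appear
in~\cite{kss}. If they sum to at most $a$ on every path, they add at most $aW$ to
our upper bounds.

A network is \emph{uniform} if links of the same pair have equal delays. In
general, $\kappa$ denotes the largest number of distinct values of
$\lfloor\log_2(\delta/d(e))\rfloor$ among the links of one pair. A uniform network
has $\kappa=1$.

We express resource augmentation~\cite{kp} by slowing down the optimum. For
$s,\sigma\ge1$, let $\OPT_{s,\sigma}$ be the minimum offline cost with link delays
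$s\cdot d(e)$, reconfiguration delay $\sigma\delta$ and unchanged fixed links. The
input is finite and independent of the algorithm's random choices.

The optimum may set up a link before a packet arrives, and this forces an additive
term. Take one transmitter with links of delay $d$ to two destinations. At time
$\sigma\delta$, release a packet of weight $1$ for a random destination. The
optimum pays $sd$, while every online algorithm pays at least $\delta/2$ in
expectation. Since $d/\delta$ can be arbitrarily small, a guarantee whose ratio is
independent of $\delta/d$ needs an additive term $\Omega(\delta W)$.

\section{Online Scheduling Algorithm}
\label{sec:algo}

The algorithm \ALG has two components. A deterministic \emph{market} sells
fractional link time to packets, and a randomized \emph{scheduler} turns the
purchases into sessions. The market never looks at the scheduler. In particular,
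a packet continues to buy even if it has already been delivered.

\subsection{Frames, Groups and Requests}

We use two settings for an integer $N$, a number $h$ and link \emph{capacities}
$b(e)$. In the \emph{uniform setting}, for uniform networks and $\eps\in(0,1]$,
\[
  N=\lceil24/\eps\rceil,\quad h=1,\quad b(e)=\lfloor N\delta/d(e)\rfloor .
\]
In the \emph{general setting},
\[
  N=24,\quad h=2,\quad b(e)=N\cdot2^{\lfloor\log_2(\delta/d(e))\rfloor}.
\]
In both settings, let
\[
  \eta=1/N,\quad \mu=300\kappa N^3,\quad A=N\mu,\quad Q=(1+2\eta)\mu .
\]

A \emph{slot} has length $(N+1)\delta$, which suffices to set up a link $e$ and
send $b(e)$ packets. A \emph{frame} consists of $Q$ slots and has length
$\Delta=Q(N+1)\delta$. Frame $\tau=0,1,\dots$ is the interval
$[\tau\Delta,(\tau+1)\Delta)$. Packet $p$ is \emph{released} at the start of frame
$\rho_p=\lceil a_p/\Delta\rceil$.

A pair without links uses its fixed link immediately, so we ignore such pairs.
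For any other pair, let $b_1<\dots<b_k$ be the distinct capacities of its links.
A link of capacity $b_i$ has \emph{class} $i$. In both settings $k\le\kappa$ and
$b_{i+1}\ge2b_i$.

The packets of a pair are divided into \emph{groups}. If $\ell=\infty$, they form
one group, which never expires. Otherwise let $\lambda=\lceil\ell/\Delta\rceil$.
For each integer $m\ge0$, the packets with $m\lambda\le\rho_p<(m+1)\lambda$ form a
group, which \emph{expires} at the start of frame $(m+2)\lambda$. At that moment
its undelivered packets are handed to the fixed link.

On its release, packet $p$ creates the \emph{requests} $(p,0),\dots,(p,k)$.
Request $(p,j)$ has the following \emph{bids}:
\begin{itemize}
\item if $j<k$, a \emph{setup bid}, which is allowed on the pair's links of class
greater than $j$;
\item if $j>0$, a \emph{seat bid}, which is allowed on the pair's links of class
at most $j$.
\end{itemize}
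These requests and bids all have weight $w_p$. Every request has at most $h$ bids,
and every link of the pair is allowed for exactly one of them. In a uniform
network, a packet simply has one setup request and one seat request.

\subsection{Market}

A request is \emph{alive} from its creation until it finishes, as defined below,
or its group expires. The market keeps the bids of all alive requests in one list.
Each bid $q$ sits on an allowed link $e_q$. For a port $u$ of $e_q$, let $P_u(q)$
be the total weight of the bids that sit on links containing $u$ and are not behind
$q$ in the list, including $q$ itself. If $e_q=(t,r)$, the \emph{price} of $q$ is
$\pi_q=P_t(q)+P_r(q)$. Its \emph{unit cost} is $z_q(e_q)\,\pi_q$, where $z_q(e)=1$
for a setup bid and $z_q(e)=1/b(e)$ for a seat bid.

At the start of each frame the market performs four steps.

\emph{1) Placement.} New bids are appended to the list on arbitrary allowed
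links. Then, while some bid can divide its unit cost by more than $1+\eta$ by
moving to the end of the list and choosing any allowed link, it does so.
Appending, moving or deleting a bid never raises the price of another bid. Hence
unit costs never increase, and since they are bounded away from zero, the step
terminates.

\emph{2) Sale.} Each alive request activates the bid for which it has paid least
so far, with ties broken by a fixed rule. The active bids are scanned from the end
of the list to the front. Bid $q$ buys the largest amount $x_q\ge0$ of link $e_q$
such that its \emph{payment} $\pi_qx_q$ is at most $Aw_q$ and the total amount sold
at each port in this frame is at most $\mu$. A purchase by a seat bid has
\emph{volume} $x_qb(e_q)$.

\emph{3) Recording.} Each group has $2k$ \emph{streams}, which are half-lines
$[0,\infty)$ filled from left to right. Setup stream $j$, for $0\le j<k$, records
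the purchases of the setup bids of the group's requests $(\cdot,j)$. Seat stream
$i$, for $1\le i\le k$, records all purchases of the group's seat bids on links of
class $i$. A purchase fills the next interval of length $x_q$ in its stream. The
unit intervals $[m,m+1)$ with integer $m$ are called \emph{blocks}.

\emph{4) Finishing.} Consider an alive request $(p,j)$. If $j<k$, let $y$ be the
filled length of setup stream $j$ at the release of $p$, and call the four blocks
in $[\lceil y\rceil,\lceil y\rceil+4)$ the \emph{blocks of the request}. If they
are now full, the request \emph{finishes by setup}. Otherwise, if it has a seat bid
that has bought total volume at least $1$, it \emph{finishes by seat}. A request
still counts as alive in the frame in which it finishes.

\subsection{Scheduler}

Every block receives a \emph{mark} at an independent, uniformly random position.
When a purchase on link $e$ covers a mark, the scheduler \emph{issues a ticket} for
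$e$ and for the group that owns the stream. To \emph{execute} the ticket, it opens
a session on $e$ for one slot and sends the $b(e)$ heaviest released and
undelivered packets of the group, or all of them if there are fewer. We call $b(e)$
the capacity of the ticket. A ticket of an expired group is executed with no
packets.

A ticket is \emph{regular} if at most $(1+\eta)\mu$ tickets are issued at each of
its two ports in its frame. Otherwise it is \emph{deferred}. The regular tickets of
a frame form a bipartite multigraph of maximum degree at most $(1+\eta)\mu$. By
K\H{o}nig's edge-coloring theorem they split into $(1+\eta)\mu$ matchings, which
are executed in the first $(1+\eta)\mu$ slots of the frame.

The other $\eta\mu$ slots are \emph{spare}. In a spare slot, the scheduler scans
all deferred tickets that have not been executed, most recently issued first. It
executes each ticket whose two ports are still free in that slot.

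\section{Competitive Analysis}
\label{sec:analysis}

Fix an input. All purchases are then deterministic. Let $V_\tau$ be the total
weight of the requests alive in frame $\tau$, and let $V=\sum_\tau V_\tau$ be the
\emph{market cost}. It is finite: in each frame the first bid scanned buys at least
a positive amount that depends only on the input, and a request finishes once it
has bought a bounded amount. We bound the cost of \ALG in terms of $V$, and then
$V$ in terms of the optimum.

\subsection{The Benchmark}

Let
\[
  G=\frac{2h^2\kappa(N-1)}{1-8\eta}.
\]
The \emph{benchmark} is an optimal offline schedule when link $e$ has delay
$G\delta/b(e)$ and reconfiguration takes time $10G\delta$. Let $\OPT^*$ be its
cost and $F_p^*$ the latency of $p$ in it.

A \emph{burst} is a triple $(e,\tau,S)$, where $S\ne\emptyset$ is the set of all
packets that the benchmark delivers over $e$ during frame $\tau-1$. Every $p\in S$
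satisfies
\begin{equation}
\label{eq:age}
  0\le\tau-\rho_p\le F_p^*/\Delta+1 .
\end{equation}

\begin{lemma}
\label{lem:bursts}
Let $\Gamma=(1-2\eta)\mu/(2(1+\eta)h^2\kappa)$. For every port $u$ and frame
$\tau$, the bursts $(e,\tau,S)$ with $u\in e$ satisfy
$\sum(10+|S|/b(e))\le\Gamma$.
\end{lemma}

\begin{proof}
Order the packets of these bursts by delivery time. A delivery over $e$ follows
the previous delivery by at least $G\delta/b(e)$, and by $10G\delta$ more if the
link changes. The link changes before the first packet of every burst except the
earliest. All deliveries lie in one frame, so the sum is at most
$\Delta/(G\delta)+11$. Multiplying this bound by $2(1+\eta)h^2\kappa$ gives
\[
  \frac{(1+\eta)^2(1+2\eta)(1-8\eta)}{1-\eta}\,\mu+22(1+\eta)h^2\kappa .
\]
The first term is at most $(1-3\eta)\mu$, because $1+x\le1/(1-x)$ for $0\le x<1$
and $1-8\eta\le(1-\eta)^3(1-2\eta)(1-3\eta)$. The second is at most
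$176\kappa\le\eta\mu$.
\end{proof}

\subsection{Waiting Times of Tickets}

For a block $g$, let $D_g$ be the number of frames at whose end its ticket is
\emph{waiting}, that is, issued but not executed. If the ticket is never issued,
then $D_g=0$.

We use the negative association of occupancy numbers~\cite{dr}. Suppose that
finitely many balls are thrown independently into bins, each ball with its own
distribution. If $f_1,\dots,f_m$ are nonnegative nondecreasing functions of the
occupancies of pairwise disjoint sets of bins, then
$\E[\prod_if_i]\le\prod_i\E[f_i]$.

\begin{lemma}
\label{lem:wait}
For every block $g$ we have $\E[D_g]\le2N$.
\end{lemma}

\begin{proof}
Regard the blocks as independent balls. A ball falls into bin $(\tau,e)$ if its
ticket is issued in frame $\tau$ for link $e$, and into an extra bin if it is never
issued. The expected number of tickets issued at a port in a frame equals the
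amount sold there, so it is at most $\mu$.

Condition on $g$ falling into $(\tau_0,e)$. Let $Y_\tau$ be the number of other
tickets issued in frame $\tau$ that share a port with $e$, and let
$Z_\tau\le Y_\tau$ count the deferred ones among them. Suppose that $D_g\ge m$.
Then every spare slot of frames $\tau_0,\dots,\tau_0+m-1$ executes a ticket that
shares a port with $e$ and is scanned before that of $g$. Such a ticket was issued
in one of these frames. Therefore
\begin{equation}
\label{eq:lifo}
  D_g\ge m\quad\Longrightarrow\quad
  \sum_{\tau=\tau_0}^{\tau_0+m-1}Z_\tau\ge\eta\mu m .
\end{equation}

Condition also on the bin of another ball $g'$. If its ticket is deferred, then at
one of its two ports the tickets other than those of $g$ and $g'$ exceed their
mean by at least $\eta\mu-2\ge\eta\mu/2$. At each port their number is a sum of
independent indicators and has variance at most $\mu$. By Chebyshev's inequality,
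the ticket of $g'$ is deferred with probability at most $8N^2/\mu$. Since
$\E[Y_\tau]\le2\mu$, summing over $g'$ and its bins gives $\E[Z_\tau]\le16N^2$.

Distinguishing the cases $Y_\tau\le3\mu$ and $Y_\tau>3\mu$, we have
\[
  \exp(Z_\tau/\mu)\le1+7Z_\tau/\mu+\exp\bigl(3+(Y_\tau-3\mu)/4\bigr).
\]
As $Y_\tau$ is a sum of independent indicators,
$\E[\exp(Y_\tau/4)]\le\exp(2\mu(\exp(1/4)-1))\le\exp(0.57\mu)$. Hence
\[
  \E[\exp(Z_\tau/\mu)]\le1+\frac{112N^2}{\mu}+\exp(3-\mu/6)\le1+\frac\eta2 .
\]
Each $Z_\tau$ is a nondecreasing function of the occupancies of the bins of frame
$\tau$. By negative association, Markov's inequality and~\eqref{eq:lifo},
\[
  \Pr[D_g\ge m]\le(1+\eta/2)^m\exp(-\eta m)\le\exp(-\eta m/2).
\]
The sum over $m\ge1$ is at most $2/\eta=2N$.
\end{proof}

\subsection{\ALG-to-Market Ratio}

The \emph{seat} of a request is the first unit of volume bought by its seat bid,
or all of that volume if it is less than one. A seat may be spread over several
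blocks. For a block $g$ of a seat stream, let $\omega(g)$ be the sum, over all
seats, of the volume of the seat in $g$ times the weight of its request. These
numbers are deterministic, and $\sum_g\omega(g)\le\kappa W$.

A released packet is \emph{settled} if all its requests have finished and, for each
request that finished by setup, the tickets of its four blocks have been executed.

\begin{lemma}
\label{lem:backlog}
Consider a group at the end of a frame $\tau$ before its expiry. The weight of its
released and undelivered packets is at most the weight of its released and
unsettled packets plus the sum of $\omega(g)$ over the blocks $g$ of its seat
streams whose tickets are waiting.
\end{lemma}

\begin{proof}
Fix $\theta>0$ and call a packet of the group \emph{heavy} if its weight is at
least $\theta$. Let $B$ be the number of released, undelivered heavy packets and
$U$ the number of released, unsettled heavy packets. Let $Y$ be the volume that the
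seats of heavy packets occupy in blocks with waiting tickets. We prove that
$B\le U+Y$. Integrating over $\theta$ then gives the lemma.

Assume $B>0$. Let $I$ be the longest interval of frames ending with $\tau$ such
that a released heavy packet is undelivered at the end of every frame of $I$. Let
$R$ be the set of heavy packets released in $I$, and let $C$ be the total capacity
of the group's tickets executed in $I$. Packets are released only at the starts of
frames, so each of these tickets was filled with heavy packets. No heavy packet was
left over from before $I$. Thus $B=|R|-C$. If $X\subseteq R$ is the set of settled
packets in $R$, it remains to show that $|X|\le C+Y$.

Assume $X\ne\emptyset$. Let $j$ be the smallest index such that $(p,j)$ finished
by seat for every $p\in X$. The index $k$ has this property and $0$ does not, so
$1\le j\le k$. By minimality, some request $(p,j-1)$ with $p\in X$ finished by
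setup. The tickets of its four blocks were issued after the release of $p$, have
been executed, and use links of class at least $j$. Hence tickets of setup streams
contribute at least $4b_j$ to $C$.

The seats of the requests $(p,j)$ with $p\in X$ have total volume $|X|$. They were
bought during $I$ and lie in seat streams $1,\dots,j$. In seat stream $i$, the
purchases made during $I$ fill one interval. At most two blocks meet this interval
without being contained in it, and a block holds volume at most $b_i$. All such
boundary blocks together hold volume at most $\sum_{i\le j}2b_i\le4b_j$.

Every other block that meets the interval had its ticket issued during $I$. If the
ticket is waiting, the volume of our seats in the block is counted in $Y$.
Otherwise the ticket was executed in $I$, and its capacity $b_i$ is at least that
volume. These executed tickets belong to seat streams, so their capacities sum to
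at most $C-4b_j$. Altogether, $|X|\le4b_j+(C-4b_j)+Y=C+Y$.
\end{proof}

\begin{lemma}
\label{lem:algmarket}
$\E[\ALG]\le2\Delta\,(V+10\kappa NW+W)$.
\end{lemma}

\begin{proof}
Let $n_p$ be the number of frames, from the release of $p$ and before its expiry,
at whose end $p$ is undelivered. If $p$ is sent in a session, its latency is at
most $(n_p+2)\Delta$. If it is handed to the fixed link, then $n_p\ge\lambda$ and
its latency is at most $(n_p+1)\Delta+\ell\le(2n_p+1)\Delta$. Hence
$\ALG\le2\Delta(\sum_pw_pn_p+W)$.

Sum Lemma~\ref{lem:backlog} over all groups and frames to bound $\sum_pw_pn_p$.
If $p$ is unsettled at the end of a frame before its expiry, then either one of its
requests is alive in that frame, or the ticket of one of the at most $4\kappa$
blocks of its requests is waiting. These blocks do not depend on the marks. By
Lemma~\ref{lem:wait}, unsettled packets contribute at most $V+4\kappa W\cdot2N$ in
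expectation. The seat streams contribute
$\sum_g\omega(g)\E[D_g]\le\kappa W\cdot2N$.
\end{proof}

\subsection{Market-to-\OPT Ratio}

The \emph{income} of the market is the sum of all payments. We bound it from below
by the market cost, and from above by charging it to the benchmark.

\begin{lemma}
\label{lem:income}
The income is at least $(1-\eta)\mu V$.
\end{lemma}

\begin{proof}
Let $I_\tau$ be the income in frame $\tau$. The active bids have total weight
$V_\tau$. Right after its turn, an active bid $q$ has either paid $Aw_q$ or has a
port at which $\mu$ units have been sold. Bids of the first kind have total weight
at most $I_\tau/A$.

For a port $u$, consider the active bids at $u$ for which $u$ is sold out right
after their turn, and let $H_u$ be their total weight. If there are any, let $q$ be
the one scanned first. The others are ahead of $q$ in the list, so
$P_u(q)\ge H_u$. All $\mu$ units at $u$ were sold to $q$ or to bids behind it, and
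each such buyer $q'$ has $P_u(q')\ge P_u(q)$. Therefore
\[
  I_\tau=\sum_u\ \sum_{q'\text{ active at }u}x_{q'}P_u(q')\ge\mu\sum_uH_u .
\]
It follows that $V_\tau\le I_\tau/A+I_\tau/\mu=(1+\eta)I_\tau/\mu$. Now sum over
$\tau$ and use $1/(1+\eta)\ge1-\eta$.
\end{proof}

\begin{lemma}
\label{lem:charge}
The income is at most
\[
  4\kappa A\,(\OPT^*/\Delta+4W)+(1-2\eta)\mu V .
\]
\end{lemma}

\begin{proof}
Let $\beta_{u,\tau}$ be the weight of the bids at port $u$ after the placement step
of frame $\tau$. For $e=(t,r)$, put
$\beta_{e,\tau}=\beta_{t,\tau}+\beta_{r,\tau}$. A request has at most $h$ bids with
two ports each, so $\sum_u\beta_{u,\tau}\le2hV_\tau$. Suppose that bid $q$ is in
the list in frame $\tau$ and is allowed on $e$. Moving to $e$ would give it a price
of at most $\beta_{e,\tau}+2w_q$. Thus its unit cost in frame $\tau$, and in every
later frame, is at most
\begin{equation}
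\label{eq:lock}
  (1+\eta)\,z_q(e)\,(\beta_{e,\tau}+2w_q).
\end{equation}

Give each request of $p$ an allowance of $2Aw_p(F_p^*/\Delta+4)$. A packet has at
most $\kappa+1\le2\kappa$ requests, so the allowances sum to at most the first term
of the lemma. If the benchmark sends $p$ over the fixed link, then $F_p^*\ge\ell$.
Each request of $p$ is alive for at most $2\lambda\le2(\ell/\Delta+1)$ frames and
stays within its allowance.

Now fix a burst $(e,\tau,S)$ and a request of a packet $p\in S$. Let $q$ be its bid
that is allowed on $e$. If the request has two bids, their total payments never
differ by more than $Aw_p$. In either case, the request pays at most $Aw_p$ plus $h$
times the payments of $q$.

Call a purchase of $q$ \emph{late} if it is made in frame $\tau$ or afterwards, but
not in the last frame in which the request is alive. By~\eqref{eq:age}, the other
purchases of $q$ cost at most $Aw_p(F_p^*/\Delta+2)$. Let $\xi_q$ be the total
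amount of the late purchases if $q$ is a setup bid, and their total volume if $q$
is a seat bid. If $\xi_q>0$, the request is alive in frame $\tau$, so the late
purchases cost at most $\xi_q$ times~\eqref{eq:lock}.

For a seat bid, $\xi_q\le1$, since the request did not finish in the frame of a late
purchase. For setup bids, fix a group and an index $j$, and let $y$ be the filled
length of its setup stream $j$ at the start of frame $\tau$. Every packet of $S$ is
released by then. So the blocks of all requests $(p,j)$, with $p\in S$ in this
group, end before $y+5$. The late purchases of their setup bids are therefore
disjoint subintervals of $[y,y+5)$, and their values $\xi_q$ sum to at most $5$.

In particular $\xi_q\le5$ always, so the term $2w_q$ in~\eqref{eq:lock} contributes
at most $20w_p\le Aw_p$. Since $h\le2$, the request exceeds its allowance by at most
$h(1+\eta)\,\xi_qz_q(e)\,\beta_{e,\tau}$.

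At most two groups of the pair have alive requests in frame $\tau$. The link $e$ is
allowed for setup bids at no more than $\kappa$ indices $j$, and the same holds for
seat bids. The total excess of the burst is thus at most
\[
  h(1+\eta)\kappa\,\bigl(10+|S|/b(e)\bigr)\,\beta_{e,\tau}.
\]
By Lemma~\ref{lem:bursts}, the sum over all bursts is at most
\begin{align*}
  h(1+\eta)\kappa\,\Gamma\sum_{u,\tau}\beta_{u,\tau}
  &\le2(1+\eta)h^2\kappa\,\Gamma V\\
  &=(1-2\eta)\mu V.\qedhere
\end{align*}
\end{proof}

Lemmas~\ref{lem:income} and~\ref{lem:charge} give
$V\le4\kappa N^2(\OPT^*/\Delta+4W)$. With Lemma~\ref{lem:algmarket} and $N\ge24$,
this yields
\begin{equation}
\label{eq:main}
  \E[\ALG]\le8\kappa N^2\cdot\OPT^*+34\kappa N^2\Delta W,
\end{equation}
where $\Delta=O(\kappa N^4\delta)$. Faster hardware can imitate slower hardware by
idling. Hence $\OPT^*\le\OPT_{s,\sigma}$ whenever $\sigma\ge10G$ and
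$s\cdot d(e)\ge G\delta/b(e)$ for every link $e$. The two settings now give our
upper bounds.

\begin{theorem}
\label{thm:uniform}
Let $\eps\in(0,1]$. On every uniform network with link delays at most $\delta$, and
for every input, \ALG in the uniform setting satisfies
\[
  \E[\ALG]\le O(\eps^{-2})\cdot\OPT_{2+\eps,\,720/\eps}+O(\eps^{-6})\cdot\delta W .
\]
\end{theorem}

\begin{proof}
Here $h=\kappa=1$ and $8\eta\le\eps/3\le\eps/(2+\eps)$. As $d(e)\le\delta$, we have
$b(e)\ge(N-1)\delta/d(e)$. Hence
$G\delta/b(e)\le2d(e)/(1-8\eta)\le(2+\eps)d(e)$. Moreover,
$10G\le30(N-1)\le720/\eps$. Apply~\eqref{eq:main}.
\end{proof}

\begin{theorem}
\label{thm:general}
On every network with link delays at most $\delta$, and for every input, \ALG in
the general setting satisfies
\[
  \E[\ALG]\le O(\kappa)\cdot\OPT_{23\kappa,\,2760\kappa}+O(\kappa^2)\cdot\delta W .
\]
\end{theorem}

\begin{proof}
Here $G=276\kappa$ and $b(e)\ge12\delta/d(e)$, so
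$G\delta/b(e)\le23\kappa\,d(e)$. Apply~\eqref{eq:main}.
\end{proof}

\section{Lower Bound for Immediate Dispatch}
\label{sec:lower}

An \emph{immediate-dispatch} algorithm irrevocably chooses the link of a packet at
its arrival time. It may arrange its sessions in any way. We send each destination
a sequence of increasingly heavy packets. If the algorithm reuses a link, it risks
sharing one transmitter with a large number of equally heavy packets. If it keeps
choosing new links, it needs too many setups. The repeated halving below recalls
the load-balancing lower bound of Azar, Naor and Rom~\cite{anr}.

Fix $s,\sigma\ge1$ and an integer $n\ge2^{64\sigma}$. Let
$L=\lceil32\sigma\rceil$ and $m=2^L$, so that $m\le2\sqrt n$. The network has one
source with transmitters $[n]=\{1,\dots,n\}$. Its $P=n^{m+1}$ destinations form $n$
copies of the cube $[n]^m$. A destination $x$ has one receiver, which is linked to
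the transmitters $x_1,\dots,x_m$. The \emph{label} of its link to transmitter $t$
is the smallest $i$ with $x_i=t$. All links have delay $\delta/(s(L+1))$, and there
are no fixed links.

We split the destinations recursively into \emph{cells}. A cell has a set $J$ of
\emph{free} coordinates and consists of the destinations in one copy that have
given values outside $J$. The cells of level $0$ are the $n$ copies, with $J=[m]$.
Each cell of level $j<L$ independently chooses a uniformly random half $J'$ of its
free set and splits into the cells of level $j+1$ with free set $J'$. A cell of
level $j$ has $M_j=n^{2^{L-j}}$ destinations.

Divide time into \emph{steps} of length $2\sigma\delta$, and assign one step to
each cell of level $L$, in depth-first order. A cell of level $j$ then occupies
$M_j/n$ consecutive steps. At time $j\delta/(L+1)$ after the start of its first
step, one packet of weight $n/M_j\le1$ arrives for each of its destinations. The
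input has $K=(L+1)P$ packets, which all arrive before $T=2\sigma\delta P/n$. The
half chosen by a cell affects only arrivals strictly later than the cell's own
packets.

\begin{lemma}
\label{lem:loweropt}
Every such input has $\OPT_{s,\sigma}+\delta W\le3\sigma\delta K$.
\end{lemma}

\begin{proof}
A cell of level $L$ has one free coordinate $i$, and its $n$ destinations have
distinct values $x_i$. In the step of this cell, connect each destination $x$ to
transmitter $x_i$. When the setup of length $\sigma\delta$ ends, all $L+1$ packets
for $x$ have arrived, and sending them takes time $\delta\le\sigma\delta$. A packet
of level $j$ has latency at most $2\sigma\delta M_j/n$, so it costs at most
$2\sigma\delta$. Finally, $W\le K$.
\end{proof}

\begin{lemma}
\label{lem:loweralg}
On this random input, every randomized immediate-dispatch algorithm has expected
cost at least $\delta K\sqrt n/32$.
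\end{lemma}

\begin{proof}
Call a packet \emph{good} if the label of its link is free in the packet's cell,
and \emph{bad} otherwise.

Suppose first that the expected number of bad packets is at least $K/2$. Consider a
cell of level $j$ with $B$ bad packets of its own. They arrive together, have
distinct destinations, and use at most $m$ transmitters, namely the values of the
cell's non-free coordinates. Deliveries from one transmitter to distinct
destinations are at least $\delta$ apart. By convexity, these packets cost at least
\[
  \frac n{M_j}\cdot\frac\delta2\left(\frac{B^2}m-B\right)
  \ge\frac{\delta n}{2m}\cdot\frac{B^2}{M_j}-\frac{\delta B}2 .
\]
The sizes of all cells sum to $K$. By the Cauchy--Schwarz and Jensen inequalities,
the expected sum of $B^2/M_j$ over all cells is at least $(K/2)^2/K=K/4$. The
expected cost is therefore at least
\[
  \delta K\left(\frac n{8m}-\frac12\right)\ge\frac{\delta K\sqrt n}{32}.
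\]

Otherwise the expected number of good packets exceeds $K/2$. Suppose that a link to
$x$ is first chosen for the packet of level $j$, and condition on everything up to
that choice. The label of the link is free in the level-$(j+i)$ cell of $x$ with
probability at most $2^{-i}$. So the link receives at most two good packets in
expectation. It follows that the expected number of chosen links is at least
$K/4\ge8\sigma P$.

By time $2T$, the $n$ transmitters complete at most $2nT/\delta=4\sigma P$ setups.
In expectation, at least $4\sigma P$ chosen links have thus delivered nothing by
then. Each holds a packet of weight at least $n^{1-m}$ and latency at least $T$.
The expected cost is at least
\[
  4\sigma P\cdot n^{1-m}\cdot T=8\sigma^2\delta Pn\ge\frac{\delta K\sqrt n}{32},
\]
where we used $K\le34\sigma P$.
\end{proof}

Some input attains the expectation in Lemma~\ref{lem:loweralg}. Together with
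Lemma~\ref{lem:loweropt}, this proves the following theorem.

\begin{theorem}
\label{thm:lower}
Let $s,\sigma\ge1$ and let $n\ge2^{64\sigma}$ be an integer. There is a network with
one source, $n$ transmitters, identical link delays at most $\delta$ and no fixed
links, on which every randomized immediate-dispatch algorithm has an input with
expected cost at least
\[
  \frac{\sqrt n}{96\,\sigma}\cdot\bigl(\OPT_{s,\sigma}+\delta W\bigr).
\]
\end{theorem}

These networks are uniform, so Theorem~\ref{thm:uniform} applies to them. The loss
is caused by the early commitment alone.

\section{Related Work}
\label{sec:related}

The closest work is that of Kulkarni, Schmid and Schmidt~\cite{kss}, whose
dispatcher builds on the unrelated-machine algorithm of Anand, Garg and
Kumar~\cite{agk}. Their algorithm is deterministic, needs no additive term and
allows arbitrary link delays, but reconfiguration is instantaneous. Reconfiguration
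is also free in the single-tier flow-time results of Dinitz and Moseley~\cite{dm}
and of Jahanjou, Rajaraman and Stalfa~\cite{jrs}. Dinitz and Moseley show that some
augmentation is necessary even then.

Reconfiguration delays have mostly been studied for other objectives.
Venkatakrishnan, Alizadeh and Viswanath~\cite{eclipse} maximize the data sent in a
time window, and Schwartz, Singh and Yazdanbod~\cite{ssy} extend this to online
arrivals. Wang and Javidi~\cite{wj} study stability under stochastic traffic.
Chen~\cite{chen} approximates coflow schedules on parallel switches where each flow
pays for its own circuit. These results do not bound latency under adversarial
arrivals when packets share setups.

With one transmitter and negligible transmission times, our problem is essentially
broadcast scheduling. That problem has strong lower bounds without
augmentation~\cite{kpv} and constant-competitive algorithms with speedup $1+\eps$
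\cite{im-broadcast,bkn}. Im and Moseley~\cite{im-batch} obtain constant ratios with
constant speedup for a single server whose batches have bounded size. Our setting
adds conflicts at both ends of a link and a choice among links.

The price framework of J\"ager, Lindermayr and Zondervan~\cite{jlz} generalizes
\textsc{SelfishMigrate}~\cite{selfish}. It gives speedup $2+\eps$ for
nonclairvoyant scheduling on matchings and logarithmic speedup for general packing
constraints, for which they show that no constant speedup suffices. Their schedules
are rate vectors that can change at no cost. We add the reduction from sessions to
setups and seats, and a rounding that preserves the link speedup up to a factor
$1+O(\eps)$.

\section{Conclusion}
\label{sec:conclusion}

In uniform two-tiered networks whose setups take at least one packet time, link
speedup $2+\eps$ remains sufficient, given $O(1/\eps)$ times faster reconfiguration
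and an additive term linear in $\delta$. Dispatch on arrival has to be given up. We
leave three questions open: whether constant speedup suffices for arbitrary link
delays, whether a deterministic algorithm can match Theorem~\ref{thm:uniform}, and
whether the reconfiguration speedup must grow as the link speedup approaches $2$.

\end{document}
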